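# Segmenting Two-Sided Markets with One Linear Program

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A marketplace platform can often decide which buyers and sellers see each other, while prices are left to the market. Banerjee, Gollapudi, Kollias and Munagala showed that star-shaped segments retain half of the optimal welfare or throughput. Using algorithms for submodular and subadditive allocation, they then obtained a $2e/(e-1)$ approximation for welfare and a pseudo-polynomial time 4 approximation for throughput. We give a short proof of these results that needs neither allocation algorithm. It rounds a vertex of one linear program, which has one constraint per type, using Hall's theorem. The guarantees also improve. For continuous curves whose enclosed areas can be computed, we obtain a deterministic $2+\epsilon$ approximation for welfare. For a finite price set and integer-valued curves, as in the original throughput theorem, the 4 approximation runs in polynomial time.

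**Keywords:** market segmentation, endogenous prices, LP rounding

## 1. INTRODUCTION

On many platforms for lodging or freelance work, the participants negotiate prices themselves. The platform influences the outcome through search: it divides the market into pools, and each pool finds its own clearing price. Banerjee, Gollapudi, Kollias and Munagala [3] formulated the problem of choosing these pools, and gave constant factor approximations for general demand and supply curves.

This paper shows that *the rounding argument behind their structural result can itself serve as the algorithm*. The deepest ingredients of the original proof then become unnecessary.

### 1.1 Our Model and Results

We use the model of [3], which is stated formally in Section 3.

**Types and pools:** There are finitely many buyer and seller types, each with a known demand or supply curve. A bipartite graph records which types are compatible. The platform partitions the types into pools, each complete bipartite, to maximize either *throughput* (volume of trade) or *welfare* (total surplus).

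**Star segmentations:** In a star segmentation, either every pool contains at most one buyer type, or every pool contains at most one seller type.

**Summary of our Results.** The main result of [3] consists of its Lemma 4.4 and the algorithms derived from it in its Theorems 4.7 and 4.9. We prove all of these, for arbitrary compatibility graphs.

- (Section 4.2) For either objective, some star segmentation achieves half of the optimum. This is Lemma 4.4 of [3].
- (Section 4.3.1) For continuous curves whose enclosed areas can be computed, welfare has a deterministic polynomial time $2+\epsilon$ approximation, and a greedy 4 approximation. Since $3<2e/(e-1)$, taking $\epsilon=1$ gives Theorem 4.7 of [3].
- (Section 4.3.2) For a finite price set and integer-valued curves, throughput has a deterministic polynomial time 4 approximation. Theorem 4.9 of [3] gives this ratio under the same assumptions in pseudo-polynomial time.
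- (Section 4.4) As in [3], the guarantees also hold against equilibria of general visibility graphs.

We do not revisit the hardness result of [3] or its results for special families of curves.

We use two textbook facts [10]. First, an optimal vertex of a nonempty bounded rational linear program can be found in polynomial time. Second, if every $k$ vertices on one side of a bipartite graph have at least $k$ neighbors, for all $k$, then a matching covering that side exists and can be found in polynomial time (Hall's theorem).

### 1.2 Related Work

The only earlier proof we know of is the one in [3], and we keep several of its ideas. These are the restriction to stars, the rescaling of curves in proportion to flows (from the proof of its Lemma 4.4), and the median price (from its Theorem 4.2). Our Lemma 4.2 is a fractional version of its Theorems 4.1 and 4.2.

Our rounding step is the vertex argument of Lenstra, Shmoys and Tardos [8]. That argument, and its use for budgeted allocation [4], also underlie [3]. Our linear program has the form of the generalized demand matching relaxation [1, 9], without upper bounds on the variables. Its extreme-point structure is known; see [9, Lemma 3]. Alijani et al. [2] relax each node's price to a distribution over prices, in a different model where the platform sets prices. The charging argument for the greedy algorithm is classical [6, 7].

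Our contribution is to choose the variables of the program so that it can be written without knowing the optimal pools, and rounded directly for either objective.

## 2. MOTIVATING OUR APPROACH

The proof in [3] has two stages. The first writes a flow program inside each optimal pool, makes its support a forest, and peels the forest into stars. This proves only that good stars exist, because the program depends on the unknown pools and their prices.

The second stage searches for the stars. For welfare, it proves submodularity and invokes the continuous greedy algorithm [11]. For throughput, it proves subadditivity, builds a demand oracle by dynamic programming, and invokes Feige's algorithm [5].

We remove the second stage by allowing a *fraction* of one buyer type to form a market with a *fraction* of one seller type. Every pool splits into such markets without loss, and packing them is a linear program with one constraint per type. At a vertex of this program, each market in use can be assigned its own endpoint. The markets assigned to sellers then form disjoint stars, as do those assigned to buyers.

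## 3. PROBLEM FORMULATION

Let $\mathcal D$ and $\mathcal S$ be the sets of demand and supply types, also called *nodes*, and let $N=|\mathcal D|+|\mathcal S|$. The compatible pairs form a set of edges $E\subseteq\mathcal D\times\mathcal S$. Each $i\in\mathcal D$ has a non-increasing demand curve $H_i\ge0$, and each $j\in\mathcal S$ has a non-decreasing supply curve $F_j\ge0$. We absorb arrival rates into the curves, so these are the functions written $d_iH_i$ and $s_jF_j$ in [3].

Following [3], we consider two settings.

- *Continuous setting.* Prices range over $[0,\infty)$. The curves are continuous, $F_j(0)=0$, and $H_i(p)\to0$ as $p\to\infty$. When discussing welfare we assume $\int_0^\infty H_i<\infty$, so that welfare is finite.
- *Discrete setting (throughput only).* Prices range over a finite set $\mathcal Q$, and the curves take integer values in $[0,R]$.

All statements about welfare refer to the continuous setting.

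### 3.1 Equilibrium and Objectives

A *pool* $\mathcal P$ is a set of nodes in which every demand node is adjacent to every supply node. A *segmentation* is a partition of the nodes into pools. Let $H_{\mathcal P}$ and $F_{\mathcal P}$ be the sums of the demand curves and of the supply curves in $\mathcal P$, and define the *trade curve*
$$\tau_{\mathcal P}(p)=\min\big(H_{\mathcal P}(p),F_{\mathcal P}(p)\big).$$

If $\tau_{\mathcal P}\equiv0$, the pool has no throughput and no welfare. Otherwise it trades at a price $p(\mathcal P)$ that maximizes $\tau_{\mathcal P}$. In the continuous setting, $p(\mathcal P)$ is a price at which $H_{\mathcal P}=F_{\mathcal P}$. Such a price exists by the intermediate value theorem. It is a maximizer because $\tau_{\mathcal P}$ equals $F_{\mathcal P}$ to its left and $H_{\mathcal P}$ to its right.

**Throughput.** This is the height of the trade curve:
$$\mathcal T(\mathcal P)=\max_p\tau_{\mathcal P}(p).$$

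**Welfare.** This is the sum of seller and buyer surplus, which is the area under the trade curve:
$$\mathcal W(\mathcal P)=\int_0^{p(\mathcal P)}F_{\mathcal P}+\int_{p(\mathcal P)}^\infty H_{\mathcal P}=\int_0^\infty\tau_{\mathcal P}.\tag{1}$$

We write $\mathcal V$ for either objective. The value of a segmentation is the sum of $\mathcal V$ over its pools, and $\mathrm{OPT}$ is the largest such value.

## 4. POOLING ALGORITHMS

We first show how to split pools into two-type markets and how to merge such markets into pools. We then prove a rounding lemma and apply it to three lists of markets. This gives, in turn, the structural result, the welfare algorithm and the throughput algorithm.

### 4.1 Splitting and Merging

**Definition 1.** A *slice* $e=(i,j,\alpha,\beta)$ consists of an edge $(i,j)\in E$, a *share* $\alpha>0$ of $i$, and a share $\beta>0$ of $j$. Its curves are
$$H_e=\alpha H_i,\qquad F_e=\beta F_j,\qquad \tau_e=\min(H_e,F_e),$$
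and its values are $\mathcal T(e)=\max\tau_e$ and $\mathcal W(e)=\int_0^\infty\tau_e$. It lies *inside* $\mathcal P$ if $i,j\in\mathcal P$. A finite family of slices is *feasible* if the shares of each node sum to at most 1.

For $x>0$, let $xe$ be the slice $e$ with both shares multiplied by $x$. Then $\tau_{xe}=x\tau_e$, so $\mathcal V(xe)=x\mathcal V(e)$.

**Definition 2.** If $(i,j)\in E$ and $H_i(p),F_j(p)>0$, the *unit slice at price $p$* is
$$u_{ijp}=\big(i,\;j,\;1/H_i(p),\;1/F_j(p)\big).$$

Both curves of $u_{ijp}$ equal 1 at $p$. By monotonicity, its throughput is 1 and is attained at $p$.

**LEMMA 4.1 (Splitting).** *Inside every pool $\mathcal P$ there is a feasible family of slices of total throughput $\mathcal T(\mathcal P)$ and total welfare $\mathcal W(\mathcal P)$. It has at most one slice per edge, and each slice is a multiple of a unit slice at price $p(\mathcal P)$.*

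**PROOF.** If $\tau_{\mathcal P}\equiv0$, take the empty family. Otherwise let $p=p(\mathcal P)$. For each demand node $i$ and supply node $j$ in $\mathcal P$, set
$$f_{ij}=\frac{H_i(p)F_j(p)}{\max(H_{\mathcal P}(p),F_{\mathcal P}(p))}.$$
Then
$$\sum_jf_{ij}\le H_i(p),\qquad\sum_if_{ij}\le F_j(p),\qquad\sum_{i,j}f_{ij}=\mathcal T(\mathcal P).\tag{2}$$
So the slices $f_{ij}u_{ijp}$ with $f_{ij}>0$ form a feasible family of total throughput $\mathcal T(\mathcal P)$.

For welfare we have $H_{\mathcal P}(p)=F_{\mathcal P}(p)$, so the inequalities in (2) are equalities. Hence the shares of each supply node with $F_j(p)>0$ sum to 1, while the other supply curves in $\mathcal P$ vanish on $[0,p]$. The two curves of each slice meet at $p$, so on $[0,p]$ we get
$$\sum_e\tau_e=\sum_eF_e=F_{\mathcal P}.$$
Symmetrically, $\sum_e\tau_e=H_{\mathcal P}$ on $[p,\infty)$. Integrating gives $\sum_e\mathcal W(e)=\mathcal W(\mathcal P)$. □

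Let $X^*$ be the family obtained by splitting every pool of an optimal segmentation. The pools are disjoint, so $X^*$ is feasible, has at most one slice per edge, and has total value $\mathrm{OPT}$.

**LEMMA 4.2 (Merging).** *Every feasible family of slices inside a pool $\mathcal P$ satisfies*
$$\sum_e\mathcal W(e)\le\mathcal W(\mathcal P)\qquad\text{and}\qquad\sum_e\mathcal T(e)\le2\,\mathcal T(\mathcal P).$$
*The factor 2 can be dropped if all the slices attain their throughput at a common price.*

**PROOF.** Feasibility gives $\sum_eH_e\le H_{\mathcal P}$ and $\sum_eF_e\le F_{\mathcal P}$, so $\sum_e\tau_e\le\tau_{\mathcal P}$. Integrating proves the claim for welfare. Evaluating at the common price proves the last claim.

In general, let $p_e$ maximize $\tau_e$, and let $t=\sum_e\mathcal T(e)$. Choose a median $p$ of the prices $p_e$, weighted by $\mathcal T(e)$. The slices with $p_e\ge p$ have total throughput at least $t/2$, and each satisfies $H_e(p)\ge H_e(p_e)\ge\mathcal T(e)$. Thus $H_{\mathcal P}(p)\ge t/2$. The slices with $p_e\le p$ likewise give $F_{\mathcal P}(p)\ge t/2$. Hence $\mathcal T(\mathcal P)\ge t/2$. □

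### 4.2 A Restricted Pooling Solution

Let $L$ be a finite list of slices. Write $a_{ve}$ for the share of node $v$ in slice $e$, with $a_{ve}=0$ if $v$ is not an endpoint of $e$. The following program finds the best feasible family of multiples $x_ee$ of slices in $L$:
$$\begin{array}{rll}
LP(L):\quad\text{Maximize}&\sum_{e\in L}\mathcal V(e)\,x_e\\[2pt]
\text{subject to}&\sum_{e\in L}a_{ve}\,x_e\le1&\forall v\in\mathcal D\cup\mathcal S\\[2pt]
&x_e\ge0&\forall e\in L.
\end{array}$$

**LEMMA 4.3 (Rounding).** *$LP(L)$ has a feasible solution, of at least half the optimal value, whose support edges form vertex-disjoint stars with all centers in $\mathcal D$ or all centers in $\mathcal S$. For rational data it can be found in polynomial time.*

**PROOF.** The feasible region is nonempty and bounded, so it has an optimal vertex $x$. The columns of $(a_{ve})$ with $x_e>0$ are linearly independent. Indeed, a nonzero dependence $z$ among them would make both $x\pm\delta z$ feasible for small $\delta>0$.

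Any $k$ of these columns therefore have nonzero entries in at least $k$ rows. By Hall's theorem, we can assign to each slice in the support one of its endpoints, called its *leaf*, so that no node is assigned twice.

Divide the support into two classes, according to whether the leaf is in $\mathcal S$ or in $\mathcal D$. In the first class, each supply node meets at most one slice, so the edges form disjoint stars centered in $\mathcal D$. The second class is symmetric. Keep the class that contributes more to the objective, and set the other variables to zero. □

Make each of these stars a pool, and leave every other node on its own. We call this star segmentation the *rounding of $L$*. Each surviving slice $x_ee$ lies inside one of its pools. Applying Lemma 4.2 to each pool shows that the rounding of $L$ has
$$\text{welfare}\ \ge\tfrac12LP(L)\ \text{ if }\mathcal V=\mathcal W,\qquad\quad\text{throughput}\ \ge\tfrac14LP(L)\ \text{ if }\mathcal V=\mathcal T,\tag{3}$$
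where $LP(L)$ also denotes the optimal value of the program.

**THEOREM 4.4.** *For welfare in the continuous setting, and for throughput in either setting, some star segmentation has value at least $\mathrm{OPT}/2$.*

**PROOF.** Take the rounding of $X^*$. The all-ones vector is feasible, so $LP(X^*)\ge\mathrm{OPT}$, and (3) settles welfare. For throughput, each star is connected by edges of $X^*$, so it lies within a single optimal pool $\mathcal P$. All its slices attain their throughput at $p(\mathcal P)$, so Lemma 4.2 applies without the factor 2. □

### 4.3 General Demand and Supply Curves

To obtain algorithms, we replace the unknown list $X^*$ by an explicit one.

#### 4.3.1 Welfare and a Grid of Shares

As in [3], the platform knows the curves and needs to compute areas under them. Precisely, we assume that the integral (1) can be evaluated in polynomial time, for a slice in Theorem 4.5 and for a star in Theorem 4.6.

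**THEOREM 4.5.** *In the continuous setting with computable areas, for every $\epsilon>0$, a deterministic algorithm finds a star segmentation of welfare at least $\mathrm{OPT}/(2+\epsilon)$. Its running time is polynomial in the input size and $1/\epsilon$.*

**PROOF.** Let $K=\lceil2N/\epsilon\rceil$, and let $L$ consist of the $|E|K^2$ slices whose shares lie in $\{1/K,2/K,\dots,1\}$. Output the rounding of $L$.

To bound $LP(L)$, round every share in $X^*$ up to a multiple of $1/K$. This produces distinct slices of $L$ and does not decrease welfare. Each node meets at most $N$ slices, so its shares now sum to at most $1+N/K\le1+\epsilon/2$. Giving each of these slices the coefficient $1/(1+\epsilon/2)$ shows that $LP(L)\ge\mathrm{OPT}/(1+\epsilon/2)$. Now apply (3). □

Exact areas are not essential. Using rational estimates with relative error $\delta$ as the objective coefficients multiplies the ratio by at most $(1+\delta)/(1-\delta)$.

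Theorem 4.7 of [3] also includes a guarantee for the following greedy algorithm. Start with every node on its own. Process the non-isolated supply nodes in any order, adding each to the pool of the adjacent demand node where it increases welfare most. Run the procedure again with the two sides exchanged, and keep the better result.

**THEOREM 4.6.** *In the continuous setting, the greedy algorithm achieves welfare at least $\mathrm{OPT}/4$.*

**PROOF.** Write $\mathcal W_i(S)=\mathcal W(\{i\}\cup S)$. By (1), adding a new supply node $j$ to this pool gains
$$\int_0^\infty\min\big(F_j,(H_i-F_S)^+\big),$$
which is nonnegative and does not increase as $S$ grows.

Let the first run produce the pools $\{i\}\cup S_i$, and let $q_j$ be the gain when $j$ was placed. Its welfare is $A=\sum_i\mathcal W_i(S_i)=\sum_jq_j$. For any disjoint pools $\{i\}\cup S_i'$,
$$\mathcal W_i(S_i')\le\mathcal W_i(S_i\cup S_i')\le\mathcal W_i(S_i)+\sum_{j\in S_i'}q_j.$$
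The second inequality holds because each $j\in S_i'\setminus S_i$ would have gained at most $q_j$ at $i$ when it was processed, and that gain can only have fallen since. Summing over $i$ gives $\sum_i\mathcal W_i(S_i')\le2A$.

The second run is symmetric. So the better run achieves at least half the welfare of every star segmentation, and Theorem 4.4 finishes the proof. □

#### 4.3.2 Throughput and a List of Prices

**THEOREM 4.7.** *In the discrete setting, a deterministic algorithm finds a star segmentation of throughput at least $\mathrm{OPT}/4$, in time polynomial in $N$, $|\mathcal Q|$ and $\log R$.*

**PROOF.** Let $L$ consist of all unit slices $u_{ijp}$ with $p\in\mathcal Q$, and output its rounding. The program has at most $|E||\mathcal Q|$ variables, and its nonzero coefficients are reciprocals of integers in $[1,R]$. Every slice of $X^*$ is a multiple of a slice in $L$, so $LP(L)\ge\mathrm{OPT}$. Now apply (3). □

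### 4.4 General Visibility Graphs

Section 4.4 of [3] considers a stronger benchmark, in which the platform may display any subgraph of $E$. An equilibrium there consists of disjoint components $\mathcal P$, which need not be complete bipartite. Each component has a price $p=p(\mathcal P)$ and flows $f_{ij}\ge0$ on its edges, with
$$\sum_jf_{ij}=H_i(p)\qquad\text{and}\qquad\sum_if_{ij}=F_j(p)$$
at each of its demand and supply nodes.

These flows satisfy (2) with equality. The proof of Lemma 4.1 used completeness only to construct flows satisfying (2), so it applies to each component. We may therefore build $X^*$ from any such equilibrium. Theorems 4.4–4.7 then hold, with the same proofs, when $\mathrm{OPT}$ is replaced by the value of that equilibrium.

## 5. CONCLUSION

The structural result of [3] and its two main approximation guarantees follow from one linear program, applied to three lists of slices. Two questions are left open here.

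- *Throughput:* The analysis loses one factor of 2 in choosing the side of the centers, and another in choosing a price for each star. Can the two choices be made together at a smaller loss?
- *Welfare:* Can an algorithm that also forms pools other than stars achieve a ratio below 2?
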